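# Pointwise ergodic theorems for stationary sequences of nonexpansive mappings in uniformly convex spaces with Fréchet differentiable norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{T_n\}$ be a stationary ergodic sequence of nonexpansive self-mappings of a closed convex subset $C$ of a separable uniformly convex Banach space with Fréchet differentiable norm. We describe the iteration $x_{n+1}=T_nx_n$ without assuming a common fixed point, independence, compactness or any moment condition. There are two cases. In the first, almost surely every orbit visits each bounded set with density zero. In the second, there is a random closed convex set on which the mappings act as affine isometries, and almost surely every orbit is the sum of an orbit in this set and a remainder that tends weakly to zero along a set of density one. The time averages of all bounded weakly sequentially continuous functions then converge, from all initial points, outside a single null event. If $C$ is bounded or there is a common fixed point, the Cesàro means converge weakly almost surely. This extends the nonlinear ergodic theorem of Baillon, Bruck and Reich from one mapping to stationary ergodic sequences in separable spaces. We give applications to variational inequalities with a countable family of nonexpansive mappings and to Markov chains.

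**Mathematics Subject Classification (2020):** 47H25, 47H09, 37A30, 37H12, 47J20

**Keywords:** nonexpansive mapping, stationary sequence, nonlinear ergodic theorem, invariant measure, variational inequality

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. A mapping $T:C\to C$ is *nonexpansive* when it is Lipschitz with constant one, and $F(T)$ stands for its fixed point set. If $E$ is a Hilbert space, $P_C$ is the metric projection onto $C$, and $B:C\to E$ is *$\beta$-inverse strongly monotone*, with $\beta>0$, when $\langle x-y,Bx-By\rangle\ge\beta\|Bx-By\|^2$ on $C$. We write $VI(C,B)$ for the set of $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$.

Baillon [1] proved that in a Hilbert space, if $T$ is nonexpansive, $F(T)\ne\emptyset$ and $x_{n+1}=Tx_n$, then the means

$$\frac1N\sum_{n=0}^{N-1}x_n \tag{1.1}$$

converge weakly. Bruck [2] and Reich [3] extended this to uniformly convex spaces with Fréchet differentiable norm. Finer descriptions are classical in two situations. A relatively compact orbit approaches a set on which the motion is isometric; see Dafermos and Slemrod [4]. An orbit of a linear contraction of a reflexive space has the Jacobs–de Leeuw–Glicksberg decomposition; see [5].

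For a sequence of nonexpansive mappings, Aoyama, Kimura, Takahashi and Toyoda [6] studied Halpern's iteration under the condition

$$\sum_{n}\sup_{z\in D}\|T_{n+1}z-T_nz\|<\infty\qquad\text{for all bounded }D\subset C. \tag{1.2}$$

Under the same condition, Bunyawat and Suantai [7] treated the Hilbert space scheme

$$x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)T_nP_C(x_n-\lambda_nBx_n)\big), \tag{1.3}$$

in which $f$ is a contraction and $A$ is strongly positive. For suitable parameters they obtained strong convergence to a point of $\bigcap_nF(T_n)\cap VI(C,B)$, assuming that this set is nonempty and that $F(\lim_nT_n)=\bigcap_nF(T_n)$. For the plain iteration

$$x_{n+1}=T_nx_n,\qquad n\ge0, \tag{1.4}$$

in a Hilbert space, Akatsuka, Aoyama and Takahashi [8] proved weak convergence of (1.1) when $T_n\to T$ pointwise and $F(T)=\bigcap_nF(T_n)\neq\emptyset$.

In these results the mappings settle down to a single mapping and have a common fixed point. The first property is lost when a countable family is used in random order, and the second is usually lost when the data are noisy. Stationary sequences cover both situations, and several partial results are known for them.

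The theorem of Beck and Schwartz [9], applied to the adjoints, gives almost sure weak convergence of (1.1) for linear contractions of a separable reflexive space. Karlsson and Margulis [10] determined the behavior of $x_n/n$ in uniformly convex spaces under a moment condition, but this gives no information about bounded orbits. Cocycles of isometries were studied by Furstenberg [11] and by Coronel, Navas and Ponce [12], among others. For independent mappings of a compact space there are the laws of large numbers of Breiman [13] and Jamison [14]. Hermer, Luke and Sturm [15, Theorem 2.8] considered independent identically distributed nonexpansive mappings of a Euclidean space and showed that the Cesàro averages of the laws of $x_n$ converge when a stationary distribution exists.

In this paper we treat (1.4) for an arbitrary stationary ergodic sequence of nonexpansive mappings, in a separable uniformly convex space with Fréchet differentiable norm. Theorem 3.1 gives an almost sure alternative. Either all orbits escape to infinity in density, or every orbit has a limiting distribution for the weak topology and is weakly asymptotic, along a set of density one, to a unique orbit of an isometric subsystem. To our knowledge the theorem is new also in Hilbert spaces. It applies to (1.3) with $\alpha_n=0$ and stationary ergodic data. It does not contain the strong convergence theorems of [6, 7], which rely on the anchoring term.

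Two difficulties have to be overcome. Birkhoff's theorem concerns almost every point for an invariant measure, so it says nothing about a prescribed initial point. Moreover, bounded closed convex sets are only weakly compact, and nonexpansive mappings need not be weakly continuous, so the Krylov–Bogolyubov argument does not apply. We show that weak limits of empirical measures are invariant nevertheless. To do so we apply a uniform estimate of Bruck in a Bochner space built over the limit measure itself. We then identify all these limits by combining an argument of Bruck and Reich [2, 3] with a random dense sequence in the isometric subsystem.

## 2 Preliminaries

Throughout, $E$ is a separable uniformly convex real Banach space with Fréchet differentiable norm, $C\subset E$ is nonempty, closed and convex, and $\{c_i\}_{i\ge1}$ is a dense sequence in $C$. Weak convergence is written $\rightharpoonup$. The duality mapping $J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$ and is norm-to-norm continuous. Closed balls of $E$ are compact and metrizable in the weak topology, and the weak and norm topologies have the same Borel sets. For any probability measure $\nu$, the space $L^2(\nu;E)$ is uniformly convex [16], with dual $L^2(\nu;E^*)$.

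Let $\Omega$ be a Polish space with a Borel probability measure $\mathbb P$, and let $\theta$ be an ergodic measure preserving Borel bijection of $\Omega$. For each $\omega$ let $T(\omega):C\to C$ be nonexpansive, and suppose that $\omega\mapsto T(\omega)x$ is Borel for each $x$. We call $T_n=T(\theta^n\omega)$ a *stationary ergodic sequence of nonexpansive mappings*. The nonexpansive self-mappings of $C$ form a Polish space $\mathcal N$ under pointwise convergence, so every stationary ergodic $\mathcal N$-valued process can be realized in this way on $\Omega=\mathcal N^{\mathbb Z}$. Put

$$\Phi_0(\omega)=I,\qquad \Phi_n(\omega)=T(\theta^{n-1}\omega)\cdots T(\omega),\qquad S(\omega,x)=(\theta\omega,T(\omega)x).$$

When $\omega$ is fixed, the orbits of points $x,y,a,\dots$ of $C$ are written $x_n=\Phi_n(\omega)x$, $y_n$, $a_n$, and so on.

An *invariant measure* is an $S$-invariant probability measure $\mu$ on $\Omega\times C$ with first marginal $\mathbb P$. In terms of its disintegration $\{\mu_\omega\}$, invariance means that $T(\omega)$ carries $\mu_\omega$ to $\mu_{\theta\omega}$ for almost all $\omega$; see [17]. A *stationary solution* is a Borel map $Q:\Omega\to C$ with $T(\omega)Q(\omega)=Q(\theta\omega)$ almost surely. It defines the invariant measure with $\mu_\omega=\delta_{Q(\omega)}$.

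The *empirical measures* of a sequence $\{s_n\}$ in a Polish space are $N^{-1}\sum_{n<N}\delta_{s_n}$. A *limit law* of the sequence is a probability measure that is the limit of a subsequence of them, tested against bounded continuous functions. We call the sequence *tight* if its empirical measures are tight. A point is *generic* for a measure if the empirical measures of its orbit converge to that measure.

We use the theorems of Prokhorov and the portmanteau theorem [18] without comment. In particular, generic orbits are tight, a sequence in a countable product is tight if its coordinates are, and a limit law is carried by every closed set containing the sequence. We also use the elementary fact that

$$\text{if }0\le\zeta'\le\zeta\le\infty\text{ and }\zeta,\zeta'\text{ have the same law, then }\zeta'=\zeta\text{ almost surely.} \tag{2.1}$$

**Lemma 2.1** [2] *For all $M,\varepsilon>0$ there is $\delta>0$ with the following property. If $V$ is a nonexpansive mapping of a segment $[u,v]\subset E$ into $E$, $\|u-v\|\le M$ and $\|u-v\|-\|Vu-Vv\|\le\delta$, then*

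$$\|V(tu+(1-t)v)-tVu-(1-t)Vv\|\le\varepsilon,\qquad 0\le t\le1.$$

*In particular, $V$ is affine on $[u,v]$ if $\|Vu-Vv\|=\|u-v\|$.*

**Lemma 2.2** [19, 20] *Let $V$ be a nonexpansive self-mapping of a nonempty bounded closed convex subset $\mathcal K$ of a uniformly convex Banach space, and put $M_L=L^{-1}\sum_{k<L}V^k$. Then*

*(i) $F(V)$ is nonempty, closed and convex;*

*(ii) if $u_j\in\mathcal K$, $u_j\rightharpoonup u$ and $\|u_j-Vu_j\|\to0$, then $u\in F(V)$;*

*(iii) $\sup_{u\in\mathcal K}\|M_Lu-VM_Lu\|\to0$ as $L\to\infty$.*

**Lemma 2.3** [21] *Let $\{u_j\}\subset C$ be bounded, and suppose that $h(y)=\lim_j\|u_j-y\|$ exists for all $y\in C$. Then $h$ has exactly one minimizer in $C$, and every minimizing sequence converges to it.*

**Lemma 2.4** [22] *Given countably many Borel maps from $\Omega$ into separable metric spaces, there is a finer Polish topology on $\Omega$, with the same Borel sets, for which these maps and $\theta$ are continuous.*

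For the given maps this is [22, Theorem 13.11], which yields a topology $\tau_0$. The same theorem gives successive refinements $\tau_{k+1}$ such that $\theta:(\Omega,\tau_{k+1})\to(\Omega,\tau_k)$ is continuous. The topology generated by all the $\tau_k$ is Polish by [22, Lemma 13.3] and has the required properties.

The last lemma combines Birkhoff's theorem with the ergodic decomposition.

**Lemma 2.5** [18] *Let $\Lambda$ be a probability measure preserved by a continuous self-map of a Polish space, and let $G$ be a Borel set with $\Lambda(G)=1$. Then $\Lambda$-almost every point is generic for an ergodic invariant probability measure $\Lambda'$, depending on the point, with $\Lambda'(G)=1$. If $\Lambda$ is ergodic, almost every point is generic for $\Lambda$.*

## 3 Main results

We now state and prove the pointwise ergodic theorem.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a separable uniformly convex Banach space with Fréchet differentiable norm, and let $T_n=T(\theta^n\omega)$ be a stationary ergodic sequence of nonexpansive self-mappings of $C$.*

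**(A)** *Suppose that there is no invariant measure. Then, for almost every $\omega$, the set $\{n:\|x_n\|\le\rho\}$ has density zero for all $x\in C$ and $\rho>0$.*

**(B)** *Suppose that there is an invariant measure. Then there is a stationary solution. Moreover, there are a $\theta$-invariant Borel set $\Omega_0$ of probability one and nonempty closed convex sets $R(\omega)\subset C$, $\omega\in\Omega_0$, whose graph is Borel and carries every invariant measure, such that the following hold for all $\omega\in\Omega_0$.*

*(i) $T(\omega)$ restricts to an affine isometry of $R(\omega)$ onto $R(\theta\omega)$.*

*(ii) For every $x\in C$ there is exactly one point $a=\Pi(\omega)x$ of $R(\omega)$ such that*

$$x_n-a_n\rightharpoonup0\quad\text{along a set of integers of density one.}$$

*The mapping $\Pi(\omega)$ is a nonexpansive retraction of $C$ onto $R(\omega)$, and $\Pi(\theta\omega)T(\omega)=T(\omega)\Pi(\omega)$.*

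*(iii) For every $x\in C$ there is an ergodic invariant measure $\mu^{\omega,x}$ such that*

$$\lim_{N\to\infty}\frac1N\sum_{n<N}\varphi(\theta^n\omega,x_n)=\int\varphi\,d\mu^{\omega,x}$$

*for every bounded $\varphi:\Omega\times C\to\mathbb R$ that is sequentially continuous when $C$ has the weak topology.*

*Proof.* Refining the topology of $\Omega$ without changing its Borel sets only strengthens the assertions. By Lemma 2.4 we may assume that $\theta$ and the maps $\omega\mapsto T(\omega)c_i$ are continuous. Then $S$ is continuous for the norm topology of $C$.

**Step 1.** First, we prove (A). Let $\omega$ be generic for $\mathbb P$, and suppose that $\{n:\|x_n-c_1\|\le\rho\}$ has positive upper density for some $x$ and $\rho$. We construct an invariant measure.

For $u\in C$ put $h_u(y)=\|u-y\|$. Let $Z$ be the closure in $[0,\infty]^C$ of these functions together with the constant $\infty$. Every $h\in Z$ satisfies $h(y)\le h(y')+\|y-y'\|$. So $h$ is either finite everywhere or identically $\infty$, and it is determined by its values at the $c_i$. Consequently $Z$ is compact and metrizable, and $(h,y)\mapsto h(y)$ is continuous.

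Put $m(h)=\inf_ih(c_i)$. By Lemma 2.3, a finite $h\in Z$ has a unique minimizer $z(h)$. The map $z$ is Borel, since $z(h)$ is the limit, as $k\to\infty$, of the first $c_i$ with $h(c_i)<m(h)+1/k$.

The sequence $(\theta^n\omega,h_{x_n},h_{x_{n+1}})$ is tight. Take a limit law $\nu$ along a subsequence realizing the positive upper density, and denote the coordinates by $(\sigma,h,h')$. Then $\sigma$ has law $\mathbb P$, the pairs $(\sigma,h)$ and $(\theta\sigma,h')$ have the same law, and $\nu\{h(c_1)\le\rho\}>0$. The closed condition

$$h'(T(\sigma)y)\le h(y)\qquad\text{for all }y\in C \tag{3.1}$$

holds along the sequence, and hence $\nu$-almost surely. It gives $m(h')\le m(h)$, so $m(h')=m(h)$ almost surely by (2.1). Thus $h$ and $h'$ are finite on the same event, up to a null set. On this event, (3.1) with $y=z(h)$ shows that

$$z(h')=T(\sigma)z(h).$$

Therefore the image of $\nu|_{\{h\ne\infty\}}$ under $(\sigma,h,h')\mapsto(\sigma,z(h))$ is a nonzero $S$-invariant measure. Its first marginal is $\theta$-invariant and dominated by $\mathbb P$, so it is a multiple of $\mathbb P$ by ergodicity. After normalization we have an invariant measure. This proves (A).

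From now on we assume that an invariant measure exists.

**Step 2.** Next, we construct $R(\omega)$ and a stationary solution. Fix a countable base of open subsets $O$ of $C$. For each $O$, consider the supremum of $\mathbb P\{\omega:\mu_\omega(O)>0\}$ over all invariant measures $\mu$. Choose countably many invariant measures approaching these suprema, and let $\mu^*$ be a convex combination of them with positive weights. Then $\mu^*$ attains every supremum. Define

$$R(\omega)=\operatorname{supp}\mu^*_\omega.$$

Its graph is the complement of the Borel set $\bigcup_O\{\omega:\mu^*_\omega(O)=0\}\times O$. Comparing $\mu^*$ with $(\mu+\mu^*)/2$, we obtain

$$\operatorname{supp}\mu_\omega\subset R(\omega)\quad\text{almost surely, for each invariant measure }\mu. \tag{3.2}$$

The function

$$\psi(\omega)=\iint\arctan\|y-z\|\,d\mu^*_\omega(y)\,d\mu^*_\omega(z)$$

satisfies $\psi\circ\theta\le\psi$ almost surely, so equality holds by (2.1). By continuity, $T(\omega)$ is then an isometry on $R(\omega)$. Its image is complete and dense in $R(\theta\omega)$, so it equals $R(\theta\omega)$.

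By Lemma 2.1, $T(\omega)$ preserves midpoints of pairs of points of $R(\omega)$. Hence the images of $\mu^*_\omega\otimes\mu^*_\omega$ under $(y,z)\mapsto(y+z)/2$ form an invariant measure. By (3.2), $R(\omega)$ contains all its midpoints, and so it is convex. Lemma 2.1 now gives (i) for almost every $\omega$.

Lemma 2.5, applied to $\mu^*$ and to $\mathbb P$, provides an ergodic invariant measure $\mu$. For $\varepsilon>0$ put

$$f_\varepsilon(\omega,y)=\mu_\omega\{z:\|z-y\|<\varepsilon\}.$$

Nonexpansiveness gives $f_\varepsilon\circ S\ge f_\varepsilon$ almost everywhere. By (2.1) and ergodicity, $f_\varepsilon$ equals a constant $p_\varepsilon$ almost everywhere, and $p_\varepsilon>0$ because $y\in\operatorname{supp}\mu_\omega$ almost everywhere.

For almost every $\omega$, the points with $f_\varepsilon(\omega,y)=p_\varepsilon$ are dense in $\operatorname{supp}\mu_\omega$, and a $2\varepsilon$-separated set of such points has at most $1/p_\varepsilon$ elements. Taking $\varepsilon=1/k$, we see that $\operatorname{supp}\mu_\omega$ is compact. The barycenter $Q(\omega)=\int y\,d\mu_\omega(y)$ therefore exists and lies in $R(\omega)$. Since $T(\omega)$ is affine and continuous on $R(\omega)$, the map $Q$ is a stationary solution.

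These properties of $R$ and $Q$ hold on a $\theta$-invariant Borel set of probability one. By Lemma 2.4 we can make that set closed and open and replace $\Omega$ by it. So we assume that they hold for every $\omega$.

**Step 3.** Next, we show that weak limit laws of orbits are invariant. For an integer $r\ge1$, let $D_r$ be the closed ball of radius $r$ about $0$, with the weak topology. Put

$$K(\omega)=\{v\in D_r:Q(\omega)+v\in C\},\qquad U_k(\omega)v=\Phi_k(\omega)(Q(\omega)+v)-Q(\theta^k\omega).$$

Then $U_k(\omega)$ maps $K(\omega)$ nonexpansively into $K(\theta^k\omega)$. Let $\kappa_i(\omega)$ be the image of $c_i-Q(\omega)$ under the radial retraction onto $D_r$. These points are Borel functions of $\omega$ and form a norm dense subset of $K(\omega)$.

Let $W=D_r^{\mathbb Z}$, a compact metrizable space. On $\Omega\times W$ define

$$\hat\theta(\sigma,(w_k)_k)=(\theta\sigma,(w_{k+1})_k).$$

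Let $\mathcal G$ be the countable set of finite sums of functions $1_A(\sigma)f(w)\xi$. Here $A$ runs through a countable algebra generating the Borel sets of $\Omega$, $f$ through a countable dense subset of the space $\mathcal C(W)$ of continuous functions, and $\xi$ through a countable dense subset of $E^*$. The set $\mathcal G$ is dense in $L^2(\nu;E^*)$ for every Borel probability measure $\nu$ on $\Omega\times W$. For $g\in\mathcal G$, $L\ge1$ and $s=(\sigma,w)$, define

$$u_{g,L}(s)=\sup_{v\in K(\sigma)}\frac1L\sum_{k<L}\big\langle U_k(\sigma)v,\,g(\hat\theta^ks)\big\rangle. \tag{3.3}$$

This function is bounded. It is continuous in $w$, because $\|U_k(\sigma)v\|\le r$ and $g$ is norm continuous in $w$. It is Borel in $\sigma$, because the supremum can be taken over the $\kappa_i(\sigma)$. Thus $\sigma\mapsto u_{g,L}(\sigma,\cdot)$ is a Borel map into the separable space $\mathcal C(W)$.

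We refine the topology of $\Omega$ for the last time, so that $\theta$, $Q$, the indicators $1_A$ and these maps, for all $r,g,L$, are continuous. Then each $u_{g,L}$ is continuous on $\Omega\times W$.

*Claim. Let $\omega$ be generic for $\mathbb P$, let $x\in C$, let $r\ge\|x-Q(\omega)\|$, and put $v_n=x_n-Q(\theta^n\omega)$. Under every limit law of $(\theta^n\omega,v_n)$ in $\Omega\times D_r$, the coordinates $(\sigma,v)$ satisfy $Q(\sigma)+v\in R(\sigma)$ almost surely.*

To prove this, put $v_k=0$ for $k<0$ and $s_n=\hat\theta^n(\omega,(v_k)_k)$. Passing to a further subsequence, we realize the given limit law as the law of $(\sigma,w_0)$ under a limit law $\nu$ of $\{s_n\}$. The measure $\nu$ is $\hat\theta$-invariant and has first marginal $\mathbb P$. Since $v_{n+k}=U_k(\theta^n\omega)v_n$ for $n\ge0$,

$$\frac1L\sum_{k<L}\langle v_{n+k},g(s_{n+k})\rangle\le u_{g,L}(s_n).$$

The function $s\mapsto\langle w_0,g(s)\rangle$ is bounded and continuous. Averaging over $n$ and passing to the limit gives

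$$\int\langle w_0,g\rangle\,d\nu\le\int u_{g,L}\,d\nu. \tag{3.4}$$

Let $\mathcal K$ be the set of $Y\in L^2(\nu;E)$ with $Y(\sigma,w)\in K(\sigma)$ almost surely. It is nonempty, bounded, closed and convex. Since $\hat\theta$ is an invertible transformation preserving $\nu$, the formula

$$(VY)(\hat\theta s)=U_1(\sigma)Y(s)$$

defines a nonexpansive mapping $V:\mathcal K\to\mathcal K$, and $(V^kY)(\hat\theta^ks)=U_k(\sigma)Y(s)$.

Fix $g\in\mathcal G$. Let $Y_L(s)$ be the first $\kappa_i(\sigma)$ that attains the supremum (3.3) to within $1/L$. Then $Y_L\in\mathcal K$, and the invariance of $\nu$ yields

$$\int u_{g,L}\,d\nu\le\frac1L+\int\Big\langle\frac1L\sum_{k<L}V^kY_L,\;g\Big\rangle\,d\nu.$$

By Lemma 2.2 (ii) and (iii), a subsequence of $L^{-1}\sum_{k<L}V^kY_L$ converges weakly to a point of $F(V)$. Together with (3.4), this gives

$$\int\langle w_0,g\rangle\,d\nu\le\sup_{Y\in F(V)}\int\langle Y,g\rangle\,d\nu.$$

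As $F(V)$ is bounded, the inequality extends by density to all $g\in L^2(\nu;E^*)$. As $F(V)$ is closed and convex, the Hahn–Banach theorem shows that the function $w_0$ belongs to $F(V)$.

This means that $w_0\in K(\sigma)$ and $w_1=U_1(\sigma)w_0$ almost surely. Hence the law of $(\sigma,Q(\sigma)+w_0)$ is an invariant measure, and the claim follows from (3.2).

**Step 4.** Next, we choose $\Omega_0$ and study the orbits in $R(\omega)$. On $\Omega\times C^{\mathbb N}$ consider the continuous map

$$(\omega,(y^i)_i)\mapsto(\theta\omega,(T(\omega)y^i)_i).$$

It preserves the measure $\Lambda$ with first marginal $\mathbb P$ and conditional measures $(\mu^*_\omega)^{\otimes\mathbb N}$. Let $G$ be the set of points for which $R(\omega)$ is the closure of $\{y^i:i\in\mathbb N\}$. Equivalently, a basic open set $O$ contains some $y^i$ exactly when $\mu_\omega^*(O)>0$. So $G$ is Borel and $\Lambda(G)=1$.

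By Lemma 2.5 and Fubini's theorem, there is a $\theta$-invariant Borel set $\Omega_0$ of probability one such that each $\omega\in\Omega_0$ is generic for $\mathbb P$ and admits a sequence $(y^i)$ with the following property:

$$(\omega,(y^i))\text{ lies in }G\text{ and is generic for an ergodic measure }\Lambda'\text{ with }\Lambda'(G)=1. \tag{3.5}$$

For the rest of the proof, fix $\omega\in\Omega_0$ and such a sequence.

We show that *for every $y\in R(\omega)$, the point $(\omega,y)$ is generic for an ergodic invariant measure, in the norm topology of $C$.* For $y=y^i$ this follows from (3.5) by projection; call the measure $\mu^i$.

In general, $\|y_n-y^i_n\|=\|y-y^i\|$. Give $\Omega\times C$ the sum of a complete metric of $\Omega$ and the norm distance. The empirical measures of the orbits of $(\omega,y)$ and $(\omega,y^i)$ are then within Prokhorov distance $\|y-y^i\|$, which can be made arbitrarily small. So those of $(\omega,y)$ form a Cauchy sequence, and they converge to an invariant measure $\mu$.

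To see that $\mu$ is ergodic, let $\varphi$ be bounded and $1$-Lipschitz. The function $\varphi_L=L^{-1}\sum_{k<L}\varphi\circ S^k$ is continuous and is $1$-Lipschitz in its second variable. Comparing averages along the two orbits, we get

$$\int\Big|\varphi_L-\int\varphi\,d\mu^i\Big|\,d\mu\le\int\Big|\varphi_L-\int\varphi\,d\mu^i\Big|\,d\mu^i+\|y-y^i\|.$$

The integral on the right tends to zero as $L\to\infty$. Thus the limit of $\varphi_L$ in $L^1(\mu)$ is arbitrarily close to constants, and so it is constant. Bounded Lipschitz functions are dense in $L^1(\mu)$, so $\mu$ is ergodic.

**Step 5.** Next, fix $x\in C$. We show that for all $y,z\in R(\omega)$ there is a number $\ell(y,z)$ such that the empirical measures of

$$b_n=\langle x_n-z_n,\,J(y_n-z_n)\rangle$$

converge to $\delta_{\ell(y,z)}$. The argument adapts the one used for two fixed points in [2, 3].

Put $d_n=y_n-z_n$ and $e_n=x_n-z_n$. Then $\|d_n\|=\|y-z\|$, while $\|e_n\|$ is nonincreasing and bounded by $M=1+\|x-z\|$. For $0<t<1$ let

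$$\rho_n(t)=\|d_n-te_n\|=\|y_n-(tx_n+(1-t)z_n)\|.$$

Given $\varepsilon>0$, apply Lemma 2.1 to $\Phi_{m-n}(\theta^n\omega)$ on the segment $[x_n,z_n]$. Since $\|e_n\|$ converges, we obtain $\rho_m(t)\le\rho_n(t)+\varepsilon$ for all large $n$ and all $m\ge n$. Hence $\rho(t)=\lim_n\rho_n(t)$ exists. Also,

$$\frac{\|y-z\|^2-\rho_n(t)^2}{2t}=\int_0^1\langle e_n,J(d_n-\tau te_n)\rangle\,d\tau. \tag{3.6}$$

Let $0<\varepsilon<1/2$. By Step 4, $\{d_n\}$ is tight in norm. So there is a compact set $\Gamma$ that contains $d_n$ for all $n$ outside a set of upper density at most $\varepsilon$. Since $J$ is continuous, we can choose $t$ so small that

$$M\|J(d+e)-Jd\|\le\varepsilon\qquad\text{whenever }d\in\Gamma,\ \|e\|\le tM.$$

Put $\ell_\varepsilon=(\|y-z\|^2-\rho(t)^2)/(2t)$. By (3.6), $|b_n-\ell_\varepsilon|\le2\varepsilon$ outside a set of upper density at most $\varepsilon$. It follows that $|\ell_\varepsilon-\ell_{\varepsilon'}|\le2\varepsilon+2\varepsilon'$. The number $\ell(y,z)=\lim_{\varepsilon\to0}\ell_\varepsilon$ has the required property.

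**Step 6.** Next, we prove (ii). Take $r$ and $v_n$ as in the claim of Step 3. The sequence

$$\big(\theta^n\omega,\;v_n,\;(y^i_n)_i\big)\in\Omega\times D_r\times C^{\mathbb N}$$

is tight. Take any limit law, denote the coordinates by $(\sigma,v,(Y^i))$, and put $X=Q(\sigma)+v$. Almost surely:

- (a) $X\in R(\sigma)$, by Step 3;
- (b) the $Y^i$ form a dense subset of $R(\sigma)$, by (3.5);
- (c) $\|Y^i-Y^j\|=\|y^i-y^j\|$ for all $i,j$, since this closed condition holds along the sequence;
- (d) $\langle X-Y^j,J(Y^i-Y^j)\rangle=\ell(y^i,y^j)$ for all $i,j$, by Step 5, since the left side is continuous on $\Omega\times D_r\times C^{\mathbb N}$.

Consider a point at which (a)–(d) hold. By (b) and (c), the assignment $y^i\mapsto Y^i$ extends to an isometry $\iota$ of $R(\omega)$ *onto* $R(\sigma)$. It is affine by Lemma 2.1. By (a), $X=\iota(a)$ for some $a\in R(\omega)$. Therefore

$$\|Y^i-Y^j-t(X-Y^j)\|^2=\|y^i-y^j-t(a-y^j)\|^2,\qquad0\le t\le1.$$

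Differentiating at $t=0$ and using (d), we obtain

$$\langle a-y^j,J(y^i-y^j)\rangle=\ell(y^i,y^j)\qquad\text{for all }i,j. \tag{3.7}$$

The system (3.7) has at most one solution in $R(\omega)$. Indeed, two solutions $a,a'$ satisfy $\langle a-a',J(y^i-y^j)\rangle=0$ for all $i,j$. Letting $y^i\to a$ and $y^j\to a'$ gives $\|a-a'\|^2=0$.

Thus $a$ depends neither on the sample point nor on the limit law. Under every limit law, $\|X-Y^i\|=\|a-y^i\|$ almost surely. The sequence $x_n-y^i_n$ is bounded, so for $\xi\in E^*$ with $\|\xi\|\le1$ we get

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}|\langle x_n-y^i_n,\xi\rangle|\le\|a-y^i\|.$$

Since $\|a_n-y^i_n\|=\|a-y^i\|$ can be made arbitrarily small, it follows that

$$\frac1N\sum_{n<N}|\langle x_n-a_n,\xi\rangle|\to0.$$

Let $\{\xi_k\}$ be dense in the unit ball of $E^*$. The bounded nonnegative sequence $\sum_k2^{-k}|\langle x_n-a_n,\xi_k\rangle|$ has Cesàro limit zero, so it tends to zero along a set $\Delta$ of density one. As $\{x_n-a_n\}$ is bounded, $x_n-a_n\rightharpoonup0$ along $\Delta$.

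Now let $x'\in C$ and $a'\in R(\omega)$ be such that $x'_n-a'_n\rightharpoonup0$ along a set $\Delta'$ of density one. By Step 4, there is a subsequence in $\Delta\cap\Delta'$ along which $a_n-a'_n$ converges in norm. Its limit has norm $\|a-a'\|$ and is also the weak limit of $x_n-x'_n$ along that subsequence. Hence

$$\|a-a'\|\le\|x-x'\|.$$

This proves both that $a$ is unique and that $\Pi(\omega)$ is nonexpansive. Uniqueness shows that $\Pi(\omega)$ fixes each point of $R(\omega)$ and that $\Pi(\theta\omega)T(\omega)=T(\omega)\Pi(\omega)$.

**Step 7.** Finally, we prove (iii). Let $\mu^{\omega,x}$ be the ergodic invariant measure for which $(\omega,a)$ is generic. A function $\varphi$ as in (iii) is continuous for the norm topology, so

$$\frac1N\sum_{n<N}\varphi(\theta^n\omega,a_n)\to\int\varphi\,d\mu^{\omega,x}.$$

Given $0<\varepsilon<1$, there is a set $\Delta_\varepsilon\subset\Delta$ of lower density at least $1-\varepsilon$ along which $(\theta^n\omega,a_n)$ stays in a compact set. If a subsequence of these points converges to $(\sigma,y)$, then $x_n\rightharpoonup y$ along it. Hence

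$$\varphi(\theta^n\omega,x_n)-\varphi(\theta^n\omega,a_n)\to0\quad\text{along }\Delta_\varepsilon.$$

Since $\varphi$ is bounded and $\varepsilon$ is arbitrary, (iii) follows. ∎

**Corollary 3.2** *In the setting of Theorem 3.1, suppose that there is a Bochner integrable stationary solution. This holds if $C$ is bounded, or if some $p\in C$ satisfies $T(\omega)p=p$ almost surely. Then, for almost every $\omega$, the means (1.1) converge weakly for every $x\in C$.*

*Proof.* If $C$ is bounded, the conclusion of (A) is impossible, so (B) gives a bounded stationary solution. A common fixed point is a constant stationary solution.

Let $Q$ be an integrable stationary solution, and make it continuous by Lemma 2.4. For almost every $\omega$ and all $x$ and $n$,

$$\|x_n-Q(\theta^n\omega)\|\le r:=\|x-Q(\omega)\|.$$

For $\|\xi\|\le1$, apply (iii) to the truncation of $\langle y-Q(\sigma),\xi\rangle$ at the levels $\pm r$. This shows that the means of $x_n-Q(\theta^n\omega)$ are weakly Cauchy, so they converge weakly by reflexivity. The means of $Q(\theta^n\omega)$ converge almost surely by the vector-valued Birkhoff theorem [5]. ∎

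When $\Omega$ is a single point, Corollary 3.2 is the convergence theorem of [1–3] for separable spaces. A mild compactness assumption gives convergence in norm along the whole sequence.

**Corollary 3.3** *Assume case (B) of Theorem 3.1. Suppose that for some $k$, and for all $\omega$ in a Borel set $\Omega'$ of positive probability, $\Phi_k(\omega)$ maps bounded sets to relatively compact sets. Then, for almost every $\omega$,*

$$\|\Phi_n(\omega)x-\Phi_n(\omega)\Pi(\omega)x\|\to0\qquad\text{for all }x\in C.$$

*Proof.* Fix an integer $r$ and use the notation of Step 3. For $\omega\in\Omega'$, the closure of $\Phi_k(\omega)(Q(\omega)+K(\omega))$ is compact. It is the Hausdorff limit of the finite sets $\{\Phi_k(\omega)(Q(\omega)+\kappa_i(\omega)):i\le m\}$, so it is a Borel function of $\omega$ with values in the Polish space of nonempty compact subsets of $C$. Its distribution is tight, and the union of a compact family of compact sets is compact. So, with positive probability, it lies in a fixed compact set $\Gamma_r$.

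By Birkhoff's theorem, almost surely each orbit with $\|x-Q(\omega)\|\le r$ visits $\Gamma_r$ with positive lower density. Let $a=\Pi(\omega)x$. Since $\{a_n\}$ is tight, $x_n-a_n$ has a subsequence that is both relatively compact and weakly null, and hence tends to zero in norm. The conclusion follows because $\|x_n-a_n\|$ is nonincreasing and $r$ is arbitrary. ∎

**Remark 3.4** The two restrictions in the conclusions of Theorem 3.1 (B) are needed even for a single linear isometry. For the shift on the unit ball of $\ell^2$, the unit vectors $e_n$ form an orbit. If $\Delta\subset\mathbb N$ has no density, the averages of the Lipschitz function $\operatorname{dist}(\cdot,\{e_n:n\in\Delta\})$ diverge along this orbit. So weak continuity cannot be replaced by norm continuity in (iii). The Koopman operator of a weakly mixing transformation that is not mixing, acting on functions of mean zero, shows that the set of density one in (ii) cannot be replaced by $\mathbb N$.

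## 4 Applications

We apply Theorem 3.1 to variational inequalities with a countable family of mappings, and then to Markov chains.

A mapping in a Hilbert space is *averaged* if it has the form $(1-t)I+tV$ with $0<t<1$ and $V$ nonexpansive. The next theorem needs neither (1.2) nor a bound on the variation of $\{\lambda_n\}$. When $C$ is bounded, it allows the problem to have no solution.

**Theorem 4.1** *Let $C$ be a nonempty closed convex subset of a separable Hilbert space $H$. For $i\in\mathbb N$, let $T_i:C\to C$ be nonexpansive and let $B_i:C\to H$ be $\beta$-inverse strongly monotone. Put $F=\bigcap_i\big(F(T_i)\cap VI(C,B_i)\big)$, and assume that $C$ is bounded or $F\ne\emptyset$. Let $(i_n,\lambda_n)$ be a stationary ergodic process in $\mathbb N\times(0,2\beta)$, realized on its two-sided path space, and define*

$$x_{n+1}=T_{i_n}P_C(x_n-\lambda_nB_{i_n}x_n),\qquad n\ge0. \tag{4.1}$$

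*Then (4.1) has a stationary solution $Q$, and almost surely the following hold for every $x_0\in C$.*

*(i) The means (1.1) converge weakly, and $N^{-1}\sum_{n<N}\varphi(x_n)$ converges for every bounded weakly sequentially continuous $\varphi:C\to\mathbb R$.*

*(ii) If every $T_i$ is averaged, then $x_n-Q(\theta^n\omega)$ converges weakly along a set of density one.*

*(iii) If every $T_i$ is averaged, $F\neq\emptyset$, and $\mathbb P(i_0=i)>0$ for all $i$, then $x_n$ converges weakly to a point of $F$ along a set of density one.*

*Proof.* For $0<\lambda<2\beta$, the mappings $I-\lambda B_i$ and $P_C$ satisfy an inequality

$$\|Vu-Vv\|^2\le\|u-v\|^2-c\,\|(u-v)-(Vu-Vv)\|^2 \tag{4.2}$$

with some $c>0$, and so does every averaged mapping. In particular, the mappings in (4.1) are nonexpansive. They fix each point of $F$. We take $Q\equiv p\in F$ if $F\neq\emptyset$, and otherwise obtain $Q$ from the boundedness of $C$. Now (i) follows from Theorem 3.1 and Corollary 3.2.

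Suppose that the $T_i$ are averaged, and let $a=\Pi(\omega)x_0$. Almost surely $Q(\omega)\in R(\omega)$, so $\|a_n-Q(\theta^n\omega)\|$ is constant. By (4.2), each of the three factors in every step of (4.1) preserves the difference of these two orbits. Thus $a_n-Q(\theta^n\omega)=a-Q(\omega)$ for all $n$, which proves (ii).

If $Q\equiv p$, the same observation gives

$$a_n=a,\qquad P_C(a-\lambda_nB_{i_n}a)=a,\qquad T_{i_n}a=a$$

for all $n$. The middle equation says that $a\in VI(C,B_{i_n})$. Under the assumption of (iii), almost surely every index occurs, so $a\in F$. ∎

Averagedness cannot be dropped in (iii). In $\mathbb R^2$, take $B_i=0$ and choose independently, with equal probabilities, between $x\mapsto\|x\|e_1$ and $x\mapsto\|x\|e_2$. Then $F=\{0\}$, but the means converge to $\|x_0\|(e_1+e_2)/2$.

A mapping $V:C\to C$ is a *$k$-strict pseudocontraction*, with $0\le k<1$, if

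$$\|Vu-Vv\|^2\le\|u-v\|^2+k\|(u-v)-(Vu-Vv)\|^2\qquad\text{for all }u,v\in C.$$

**Corollary 4.2** *Let $V_i:C\to C$ be $k_i$-strict pseudocontractions, and put $T_i=\tau_iI+(1-\tau_i)V_i$ with $k_i<\tau_i<1$. Let $C$, $B_i$ and $(i_n,\lambda_n)$ be as in Theorem 4.1. Suppose that every index has positive probability and that $F=\bigcap_i\big(F(V_i)\cap VI(C,B_i)\big)\ne\emptyset$. Then almost surely every sequence (4.1) converges weakly to a point of $F$ along a set of density one.*

*Proof.* The mapping $k_iI+(1-k_i)V_i$ is nonexpansive [23]. So $T_i$ is averaged, and $F(T_i)=F(V_i)$. Apply Theorem 4.1 (iii). ∎

For independent identically distributed $T_n$, the iteration (1.4) is a Markov chain. A probability measure $\pi$ on $C$ is a *stationary distribution* if $T_0y$ has law $\pi$ whenever $y$ has law $\pi$ and is independent of $T_0$. The next result is a pathwise, infinite-dimensional counterpart of [15, Theorem 2.8].

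**Theorem 4.3** *Let $C$ be as in Theorem 3.1, and let the $T_n$ be independent identically distributed nonexpansive self-mappings of $C$. A stationary distribution exists if and only if*

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb P(\|x_n\|\le\rho)>0\quad\text{for some }x\in C\text{ and }\rho>0. \tag{4.3}$$

*In that case, almost surely, $N^{-1}\sum_{n<N}\varphi(x_n)$ converges for all $x\in C$ and all bounded weakly sequentially continuous $\varphi$. For each $x$ there is a stationary distribution $\pi^x$ such that the expectation of this limit is $\int\varphi\,d\pi^x$.*

*Proof.* Take $\Omega=\mathcal N^{\mathbb Z}$ with the product measure, and $T(\omega)=\omega_0$. A stationary distribution gives a stationary process $(T_n,x_n)_{n\ge0}$. For its two-sided extension, the law of $((T_n)_{n\in\mathbb Z},x_0)$ is an invariant measure. So a stationary solution $Q$ exists, and the bound $\|x_n\|\le\|Q(\theta^n\omega)\|+\|x-Q(\omega)\|$ gives (4.3).

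Conversely, (4.3) excludes case (A), by dominated convergence. So (B) holds, and the averages converge. Fix $x$. Consider the products $\psi(\sigma)\varphi(y)$, with $\psi$ bounded and continuous and $\varphi$ bounded and weakly continuous. They form a multiplicative class generating the Borel sets of $\Omega\times C$, and their integrals against $\mu^{\omega,x}$ are measurable in $\omega$ by Theorem 3.1 (iii). By the monotone class theorem,

$$\bar\mu=\int\mu^{\omega,x}\,d\mathbb P(\omega)$$

is well defined, and it is an invariant measure. Let $\pi^x$ be its second marginal.

Since $T_n$ is independent of $x_n$, taking expectations in Theorem 3.1 (iii) for products $\psi(\sigma_0)\varphi(y)$ shows that $\sigma_0$ and $y$ are independent under $\bar\mu$. By invariance, $T(\sigma)y$ has law $\pi^x$. Thus $\pi^x$ is a stationary distribution, and it has the asserted property by its definition. ∎

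## References

1. Baillon, J-B: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C R Acad Sci Paris Sér A-B **280**, A1511–A1514 (1975)
2. Bruck, RE: A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. Israel J Math **32**, 107–116 (1979)
3. Reich, S: Weak convergence theorems for nonexpansive mappings in Banach spaces. J Math Anal Appl **67**, 274–276 (1979)
4. Dafermos, CM, Slemrod, M: Asymptotic behavior of nonlinear contraction semigroups. J Funct Anal **13**, 97–106 (1973)
5. Krengel, U: Ergodic Theorems. de Gruyter, Berlin (1985)
6. Aoyama, K, Kimura, Y, Takahashi, W, Toyoda, M: Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space. Nonlinear Anal **67**, 2350–2360 (2007)
7. Bunyawat, A, Suantai, S: Strong convergence theorems for variational inequalities and fixed points of a countable family of nonexpansive mappings. Fixed Point Theory Appl **2011**, 47 (2011)
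8. Akatsuka, M, Aoyama, K, Takahashi, W: Mean ergodic theorems for a sequence of nonexpansive mappings in Hilbert spaces. Sci Math Jpn **68**, 233–239 (2008)
9. Beck, A, Schwartz, JT: A vector-valued random ergodic theorem. Proc Amer Math Soc **8**, 1049–1059 (1957)
10. Karlsson, A, Margulis, GA: A multiplicative ergodic theorem and nonpositively curved spaces. Commun Math Phys **208**, 107–123 (1999)
11. Furstenberg, H: Strict ergodicity and transformation of the torus. Amer J Math **83**, 573–601 (1961)
12. Coronel, D, Navas, A, Ponce, M: On bounded cocycles of isometries over a minimal dynamics. arXiv:1101.3523
13. Breiman, L: The strong law of large numbers for a class of Markov chains. Ann Math Statist **31**, 801–803 (1960)
14. Jamison, B: Ergodic decompositions induced by certain Markov operators. Trans Amer Math Soc **117**, 451–468 (1965)
15. Hermer, N, Luke, DR, Sturm, A: Nonexpansive Markov operators and random function iterations for stochastic fixed point problems. arXiv:2205.15897
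16. Day, MM: Some more uniformly convex spaces. Bull Amer Math Soc **47**, 504–507 (1941)
17. Arnold, L: Random Dynamical Systems. Springer, Berlin (1998)
18. Kallenberg, O: Foundations of Modern Probability, 2nd edn. Springer, New York (2002)
19. Browder, FE: Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull Amer Math Soc **74**, 660–665 (1968)
20. Bruck, RE: On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. Israel J Math **38**, 304–314 (1981)
21. Edelstein, M: The construction of an asymptotic center with a fixed-point property. Bull Amer Math Soc **78**, 206–208 (1972)
22. Kechris, AS: Classical Descriptive Set Theory. Springer, New York (1995)
23. Zhou, H: Convergence theorems of fixed points for k-strict pseudo-contractions in Hilbert spaces. Nonlinear Anal **69**, 456–462 (2008)
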